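# SECOND-ORDER WEAK CONDITIONAL MOMENTS IN FUNCTIONAL DIMENSION REDUCTION: MINIMAX RATES AND A REDUCTION FROM TENSOR PCA

Claude

*Autonomous unpublished manuscript*

We determine how accurately first- and second-order weak conditional moments can locate a dimension reduction subspace when the predictor and the response are random functions. The error is the largest eigenvalue of the candidate operator left unexplained by the estimate. We assume the linearity and constant variance conditions, a bounded response kernel, a predictor that is sub-Gaussian given the response, and smoothness of index $\beta\ge1/2$ imposed separately on the two sides. The minimax rate is then $n^{-(2+4\beta)/(4+4\beta)}$ for both orders. In the first order an eigenvector method attains it. In the second order we attain it by replacing a trace with a maximum, while for the eigenvector method we obtain $n^{-(2+4\beta)/(5+4\beta)}$. Two results identify this slower rate as a computational barrier. On a subfamily with Gaussian predictors it is, up to logarithms, the recovery threshold for statistics that combine $O(\log n)$ responses at a time. With two or more indices, a polynomial-time estimator with a larger worst-case exponent would refute the tensor PCA conjecture.

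*MSC 2020 subject classifications:* Primary 62C20; secondary 62B05, 62R10, 68Q17.

*Keywords and phrases:* Weak conditional moment, Weak Average Variance Estimator, Weak Directional Regression, minimax rate, low-degree polynomial, tensor PCA.

**1. Introduction.** We study the statistical and computational limits of sufficient dimension reduction (SDR) by weak conditional moments. Functional SDR, as formulated by Ferré and Yao [11], seeks a bounded linear map $T$ into $\mathbb R^d$ such that

$$Y\perp\!\!\!\perp X\mid T(X). \tag{1.1}$$

The classical tools are Sliced Inverse Regression (Li [16]), which uses first moments, and the Sliced Average Variance Estimator (Cook and Weisberg [6]) and Directional Regression (Li and Wang [15]), which add second moments.

To accommodate a functional $Y$, Li and Song [14] replaced slicing by projection on a kernel feature space. This gave the Weak Inverse Regression Estimator (WIRE), the Weak Average Variance Estimator (WAVE) and Weak Directional Regression (WDR). For WIRE they obtained a rate that stops improving at smoothness index 2 and stays slower than $n^{-1/3}$. They raised the possibility of a faster rate, and suggested that the analysis carries over to the two second-order methods.

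For a scalar response, Lian and Li [17] gave rates for the sliced functional methods, and Chen et al. [4] proved that functional Sliced Inverse Regression is minimax optimal. Choi, Tang and Li [5] used eigenvalue decay to bring the rate of its nonlinear kernel version close to $n^{-1/3}$. We know of no minimax theory for second-order methods with a functional response.

A separate literature concerns computation in Gaussian index models. For a fixed link that is visible in the first two inverse moments, efficient algorithms reach the optimal order of sample size (Damian et al. [8]). The link need not be known (Damian, Lee and Bruna [7]). Defilippis et al. [9] found a gap at high noise for certain known even links. The barrier studied here has another origin: the response is rich, and one does not know which of its features carries the signal.

Intuitively, a direction of strength $\lambda$ can hide among $p$ predictor scores and $m$ response features, where $p$ and $m$ are powers of $1/\lambda$ fixed by smoothness. The first-order weak moments form a $p\times m$ matrix, whose column space can be found once $n\lambda\gg p+\sqrt{pm}$ (compare Cai and Zhang [3]). The second-order moments form a $p\times p\times m$ array. The same sample size suffices to search this array, but WAVE and WDR in effect flatten it, which calls for $n\lambda\gg p\sqrt m$. This mechanism is known in tensor PCA (Richard and Montanari [18], Zhang and Xia [21]), higher-order canonical correlation (Dudeja and Hsu [10]) and multilayer networks (Lei, Zhang and Zhu [13]).

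We make three contributions. First, we find the minimax rate for both orders, with no logarithmic loss. Second, we locate the threshold for statistics of low order, without any complexity assumption. Third, we reduce tensor PCA to second-order functional SDR. For $d\ge2$ and equal regularity on the two sides, the tensor PCA conjecture then determines the best exponent attainable in polynomial time.

These are worst-case results, and the least favorable signals weaken as $n$ grows. We claim no gap at a fixed distribution. Our tail condition is stronger than that of [14]. Our smoothness condition is weaker than their product condition (8.1), and we claim no gap over a ball defined by a product condition.

Section 2 defines the model and the loss. Section 3 presents the estimators, and Section 4 the matching lower bound. Sections 5 and 6 treat computation. All proofs are in the Supplementary Material that follows Section 6.

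**2. Candidate operators and missed signal.** Let $X$ and $Y$ take values in infinite-dimensional separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. We observe $n$ independent copies of $(X,Y)$. As in [14], $E(X)=0$. Let $\kappa$ be a continuous positive definite kernel on $\mathcal H_Y$ with reproducing kernel Hilbert space $\mathcal M$, and put

$$\Sigma=E(X\otimes X),\qquad M=E[\kappa(\cdot,Y)\otimes\kappa(\cdot,Y)].$$

The first assumption is in force throughout, but only the lower bounds use it.

**Assumption 1.** There are points $y_1,y_2,\ldots$ and numbers $\kappa_0\ge0$, $\kappa_1>0$ with $\kappa_0+\kappa_1\le1$ such that $\kappa(y_i,y_j)=\kappa_0+\kappa_11\{i=j\}$.

Any orthonormal sequence serves for a Gaussian kernel and for the polynomial kernels $2^{-j}(1+\langle y,y'\rangle)^j$, $j\ge1$.

Let $\mathcal L$ be the closure in $L_2(P)$ of $\{\langle f,X\rangle:f\in\mathcal H_X\}$. We identify it with $\overline{\operatorname{ran}}(\Sigma)$ through the isometry $\langle f,X\rangle\mapsto\Sigma^{1/2}f$. Let $\mathcal L_1$ be the constants and $\mathcal L_2=\mathcal L_1\oplus\mathcal L$. Let $\Pi$ be the $L_2(P)$-projection on the closure of $\{g(Y):g\in\mathcal M\}$. By Proposition 1 of [14], $\Pi$ agrees with the weak conditional expectation whenever the latter is defined. For the order $k\in\{1,2\}$, $u\in\mathcal L$ and $v\in\mathcal L_k$, set

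$$\Theta(u,v)=\Pi\{uv-E(uv)\},\qquad \langle u,\Lambda_ku\rangle=\sum_j\|\Theta(u,v_j)\|^2,$$

where $(v_j)$ is an orthonormal basis of $\mathcal L_k$.

Fix $d\ge1$, $\alpha,\beta\ge1/2$, $s,t\ge1$ and $K\ge\max(6,4^t)$. The class $\mathcal P_k$ consists of the laws satisfying the next three assumptions.

**Assumption 2.** Relation (1.1) holds for some $T$ such that $E[X|T(X)]$ is linear in $T(X)$ and, if $k=2$, $\operatorname{var}[X|T(X)]$ is nonrandom.

**Assumption 3.** We have $\operatorname{tr}\Sigma\le1$, $\kappa(Y,Y)\le1$, and $E[\exp(u^2/K)|Y]\le2$ for each unit $u\in\mathcal L$. The $j$th eigenvalues of $\Sigma$ and $M$ are at most $Kj^{-s}$ and $Kj^{-t}$, respectively.

For $s=t=1$ the eigenvalue bounds follow from the trace bounds. This is the setting of [14] and of the abstract.

**Assumption 4.** (a) $\Lambda_k\preceq K\Sigma^{1+2\alpha}$. (b) For unit $u\in\mathcal L$ and $v\in\mathcal L_k$, $\Theta(u,v)=(M^\beta g)(Y)$ for some $g$ with $\|g\|_{\mathcal M}\le K$.

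For $k=1$ and $\alpha=\beta$, both parts follow from the condition $\Sigma_{XY}=\Sigma^{1+\beta}D_{XY}M^{1+\beta}$ of [14] when $\|D_{XY}\|^2\le K$.

To relate $\Lambda_k$ to the three methods, define $L=L(Y)$ and $Q=Q(Y)$ by $\langle u,L\rangle=\Theta(u,1)$ and $\langle u,Qv\rangle=-\Theta(u,v)$ for $u,v\in\mathcal L$. Then $\Lambda_1=E(L\otimes L)$ is the operator of WIRE, and $\Lambda_2=\Lambda_1+E(Q^2)$. With tildes denoting an independent copy, the operators of WAVE and WDR are

$$E[(Q+L\otimes L)^2],\qquad E[(Q+\tilde Q+L\otimes\tilde L+\tilde L\otimes L)^2].\tag{2.1}$$

**Proposition 1.** *Let $P\in\mathcal P_k$, and let $\mathcal Z$ be the span of the components of $T(X)$. For $u\in\mathcal L$ and $v\in\mathcal L_k$, we have $\Theta(u,v)=0$ if $u$ or $v$ lies in $\mathcal L\ominus\mathcal Z$. For $k=2$, both operators in (2.1) are at most $8K^2\Lambda_2$. They equal $\Lambda_2$ and $2\Lambda_2$ when $L=0$ and $E(Q)=0$.*

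**Definition 1.** The *missed signal* of a subspace $\mathcal S\subseteq\mathcal H_X$ is

$$\ell_k(\mathcal S)=\sup\{\langle u,\Lambda_ku\rangle:\ u\in\mathcal L,\ \|u\|\le1,\ E(u\langle f,X\rangle)=0\text{ for all }f\in\mathcal S\}.$$

An estimator is a data-dependent subspace of dimension at most $d$. The loss vanishes at $\operatorname{ran}(T^*)$ and requires no eigenvalue gap. Our second-order examples all have $L=0$ and $E(Q)=0$. Hence the rates below are unchanged if the loss is defined through either operator in (2.1).

Put $a=s(1+2\alpha)$ and $b=t(1+2\beta)$, and define

$$\frac1{r_*}=1+\frac1{2a}+\frac1{2\min(a,b)},\qquad \frac1{r_\circ}=1+\frac1a+\frac1{2b}.\tag{2.2}$$

We always have $r_\circ<r_*<1$. For $s=t=1$ and $\alpha=\beta$ these are the exponents in the abstract. Positive constants $c,C$ depend only on the fixed parameters and the kernel.

**3. Trace and maximum estimators.** Given an exponent $r$, let $\rho=n^{-r}$, $\epsilon_X=\rho^{1/(1+2\alpha)}$ and $\epsilon_Y=\rho^{1/(1+2\beta)}$. Divide the sample into six parts of size $\lfloor n/6\rfloor$.

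1. From the first part compute the empirical versions $\hat\Sigma$ and $\hat M$. Retain their eigenpairs $(\hat\sigma_j,\hat f_j)$ with $\hat\sigma_j\ge\epsilon_X$ and $(\hat\mu_l,\hat g_l)$ with $\hat\mu_l\ge\epsilon_Y$. Form the scores and features
$$x=(\hat\sigma_j^{-1/2}\langle\hat f_j,X\rangle)_j\in\mathbb R^{\hat p},\qquad \phi=(\hat\mu_l^{-1/2}\hat g_l(Y))_l\in\mathbb R^{\hat m}.$$

2. Let $U=x$ if $k=1$. If $k=2$, let $U$ be the $\hat p\times(\hat p+1)$ matrix $(x,\ xx^T-\tilde x\tilde x^T)$, where $\tilde x$ comes from an independent observation. Pair the second part with the third, and the fourth with the fifth, to obtain two independent averages $\hat A_1(z),\hat A_2(z)$ of the matrix $\phi z^TU$, for $z\in\mathbb R^{\hat p}$.

3. Take as criterion $F$ one of
$$F_{\rm tr}(z)=\operatorname{tr}[\hat A_1(z)^T\hat A_2(z)],\qquad F_{\max}(z)=\max_{\|w\|=1}w^T\hat A_1(z)^T\hat A_2(z)w.$$
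Among subspaces of codimension $\min(d,\hat p)$, let $\hat{\mathcal N}$ minimize the maximum of $F$ over the unit vectors of the subspace.

4. Let $\hat V$ be the average of $xx^T$ over the last part. Return the space $\hat{\mathcal S}$ of functions $\sum_jz_j\hat\sigma_j^{-1/2}\hat f_j$ with $z\in\hat V^\dagger\hat{\mathcal N}^\perp$.

Since $F_{\rm tr}$ is a quadratic form, the *trace estimator* needs only eigendecompositions and runs in polynomial time. It is a split-sample relative of WAVE and WDR, and is close to the kernel U-statistic of [7]. The *maximum estimator* coincides with it for $k=1$. For $k=2$ we know of no efficient way to compute it.

**Theorem 1.** *Let $k\in\{1,2\}$. Use $r=r_*$ for the maximum estimator and $r=r_\circ$ for the trace estimator. In either case,*

$$\sup_{P\in\mathcal P_k}P\{\ell_k(\hat{\mathcal S})>Cn^{-r}\}\to0.$$

Suppose that $\Lambda_k$ has $d$th eigenvalue $\lambda_d>0$. Then $\Lambda_k$ dominates $\lambda_d$ times the projection on $\mathcal Z$. The squared sine of the largest $L_2(P)$-angle between the true and estimated sufficient predictors is therefore at most $\ell_k/\lambda_d$. For $s=t=1$ and $\alpha=\beta$, the maximum estimator makes this angle $O_P(n^{-(1+2\beta)/(4+4\beta)})$. Under our tail condition the ceiling in [14] thus disappears, and the exponent tends to $1/2$ as $\beta$ grows.

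**4. Minimax lower bound.** The same ingredients underlie all our lower bounds. For small $\lambda>0$ and a small constant $c_0$, put

$$p=2\lfloor c_0\lambda^{-1/a}\rfloor,\qquad m=\lfloor c_0\lambda^{-1/b}\rfloor,\qquad \pi_0=m^{1-t}/2.\tag{4.1}$$

Let $(f_j)$ be orthonormal in $\mathcal H_X$, and take a nonincreasing sequence $\sigma_j\ge0$ with

$$\textstyle\sum_j\sigma_j\le1/2,\qquad\sigma_j\le j^{-s},\qquad\sigma_p\ge(4p)^{-s}.$$

One choice is $\sigma_j=(4p)^{-s}1\{j\le p\}$. For $s=2$, the spectrum of Brownian motion is another. Let $X=\sum_j\sigma_j^{1/2}x_jf_j$ with independent standard normal $x_j$, and from now on write $x=(x_1,\ldots,x_p)^T$.

Label $2m+2$ of the points in Assumption 1 by $\{0,\ldots,m\}\times\{\pm1\}$, and let $Y$ be the point with label $(J,S)$. Here $J$ is independent of $X$, and $P(J=j)=\pi_0/m$ for $j\ge1$. Given $h\in\{\pm p^{-1/2}\}^p$ and $\xi\in\{\pm1\}^m$, with $\xi_0=0$, draw the sign $S$ so that

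$$E(S|X,J)=\theta\,\xi_J\,\psi(h^Tx),\qquad\theta^2=4e\lambda/\pi_0.\tag{4.2}$$

We take $\psi(z)=(\sin z)/2$ for $k=1$ and $\psi(z)=(e^{-1/2}-\cos z)/2$ for $k=2$. Call this law $P_{h,\xi}$.

**Proposition 2.** *For small $\lambda$, $P_{h,\xi}\in\mathcal P_k$ and $\Lambda_k=\lambda hh^T$ in the coordinates $(f_j)$.*

The next theorem shows that the maximum estimator is rate optimal.

**Theorem 2.** *For $k\in\{1,2\}$,*

$$\inf_{\hat{\mathcal S}}\sup_{P\in\mathcal P_k}P\{\ell_k(\hat{\mathcal S})\ge cn^{-r_*}\}\to1.$$

*This remains true when $X$ is Gaussian with known covariance.*

**5. Statistics of low order.** On the family (4.2), a missed signal much smaller than $\lambda$ amounts to recovering $h$. We ask when moment calculations can do this.

**Definition 2.** A matrix-valued statistic has *response order at most $D$* if it is a sum of terms, each depending arbitrarily on $X_1,\ldots,X_n$ but on at most $D$ of the responses.

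This covers every U- or V-statistic of order $D$, with any response kernel and any standardization computed from the predictors. When the features are fixed in advance, the $j$th power of the matrix of $F_{\rm tr}$ has order at most $2j$. In the next theorem $k=2$, and expectations include independent uniform draws of $h$ and $\xi$.

**Theorem 3.** *(a) Let $\lambda$ be small and $\eta=Dn\lambda^{1/r_\circ}\le c$. Every square-integrable $p\times p$ statistic $\Phi$ of response order at most $D$ satisfies*

$$|E(h^T\Phi h-p^{-1}\operatorname{tr}\Phi)|\le C\eta\,(p^{-1}E\|\Phi\|_F^2)^{1/2}\tag{5.1}$$

*and $E\|\Phi-hh^T\|_F^2\ge1-C/p$.*

*(b) If $\lambda\to0$ and $\lambda(n/\log^2n)^{r_\circ}\to\infty$, some statistic of response order $O(\log n)$ satisfies $E\|\Phi-hh^T\|_F^2\to0$.*

The right side of (5.1) is at most $C\eta(E\|\Phi\|_{\rm op}^2)^{1/2}$. Thus, when $\eta\to0$, such a candidate matrix gives the true direction on average the same score as a random direction, up to a vanishing fraction of its norm. For any exponent $r\in(r_\circ,r_*)$ and $\lambda=n^{-r}$, this holds even when $D$ is a small power of $n$. Yet Theorem 1 shows that $h$ can be recovered throughout that range.

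**6. Reduction from tensor PCA.** In tensor PCA of shape $q\times q\times m$ and strength $\tau$, one observes

$$\mathcal T_j=\tau m^{-1/2}\xi_j\,h_1h_2^T+W_j,\qquad j=1,\ldots,m.\tag{6.1}$$

Here $h_1,h_2\in\{\pm q^{-1/2}\}^q$ and $\xi\in\{\pm1\}^m$ are independent and uniform, and the $W_j$ have independent standard normal entries. The task is to find a unit vector $\hat h$ correlated with $h_1$. For $m=q$, efficient algorithms succeed at $\tau$ of order $q^{3/4}$, up to logarithms, and are widely believed to fail below it [10, 12, 18, 21].

**Tensor PCA conjecture.** If $m=q$ and $\tau\le q^{3/4-\varepsilon}$ for a fixed $\varepsilon>0$, no randomized polynomial-time algorithm keeps $E(\hat h^Th_1)^2$ bounded away from zero as $q\to\infty$.

We work with real arithmetic, exact sampling and exact matrix factorizations. Predictors are passed to an estimator by their finitely many nonzero coefficients, and responses by their labels. The next theorem does not assume the conjecture.

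**Theorem 4.** *Let $d\ge2$ and $r_\circ<r<1$. Suppose that an estimator satisfies*

$$\inf_{P\in\mathcal P_2}P\{\ell_2(\hat{\mathcal S})\le n^{-r}\}\ge1/2\quad\text{for all large }n.\tag{6.2}$$

*Then there is $\varepsilon>0$ with the following property. For every large $q$, there are $m\asymp q^{a/b}$, with $m=q$ if $a=b$, and $\tau^2\le(q\sqrt m)^{1-\varepsilon}$, for which an algorithm achieves $E(\hat h^Th_1)^2\ge1/(4d)$ in (6.1). It calls the estimator once, on a sample of size polynomial in $q$, and otherwise runs in polynomial time.*

Theorems 1, 2 and 4 combine as follows.

**Corollary 1.** *Let $d\ge2$ and $a=b$. The supremum of the exponents $r$ for which (6.2) is attainable is $2a/(2a+2)$. Under the tensor PCA conjecture, the supremum over polynomial-time estimators is $2a/(2a+3)$. For $\mathcal P_1$ and $\ell_1$, both suprema equal $2a/(2a+2)$.*

Under these conditions, no polynomial-time change of kernel, regularization or tuning makes WAVE or WDR minimax optimal.

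## SUPPLEMENTARY MATERIAL

**S.1. Proof of Proposition 1.** Let $u\in\mathcal L\ominus\mathcal Z$. Linearity gives $E[u|T(X)]=0$, so $E[uv|T(X)]=0$ for $v\in\mathcal L_1\oplus\mathcal Z$. If $k=2$ and $v\in\mathcal L\ominus\mathcal Z$, then $E[uv|T(X)]$ is constant. In each case (1.1) makes $E(uv|Y)$ constant, so $\Theta(u,v)=0$. The assertion for $v$ follows by symmetry.

Assumption 4(b) and $\kappa(Y,Y)\le1$ give $\|L\|\le K$. Hence

$$\|(Q+\tilde Q+L\otimes\tilde L+\tilde L\otimes L)u\|^2\le4\{\|Qu\|^2+\|\tilde Qu\|^2+K^2\langle L,u\rangle^2+K^2\langle\tilde L,u\rangle^2\}.$$

Taking expectations gives the bound for WDR, and WAVE is treated in the same way. The last assertion is immediate from (2.1). ∎

**S.2. Proof of Theorem 1.** We begin with a standard spectral cut-off estimate; compare Blanchard and Mücke [2].

**Lemma S.1.** *Let $\Gamma,\hat\Gamma$ be positive compact operators with $\|\Gamma\|\le1$ and $\|\hat\Gamma-\Gamma\|_{\rm HS}\le\delta\le\epsilon/2\le1/2$. Let $\hat P$ be the spectral projection of $\hat\Gamma$ for $[\epsilon,\infty)$. For $\gamma>0$,*

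$$\|\Gamma^{1/2}(I-\hat P)\Gamma^\gamma\|^2\le C_\gamma(\epsilon^{1+2\gamma}+\delta^2).$$

*Proof.* We have $\|\Gamma^{1/2}(I-\hat P)\|^2\le\epsilon+\delta$ and $\|(I-\hat P)\Gamma^\gamma\|\le\epsilon^\gamma+\|\hat\Gamma^\gamma-\Gamma^\gamma\|$. For $\gamma\le1$ the last norm is at most $\delta^\gamma$ ([1], Theorem X.1.1). For $\gamma>1$ it is at most $\gamma2^{\gamma-1}\delta$, as one sees by expanding the Hilbert–Schmidt norm in the two eigenbases. ∎

*Step 1: scores and features.* Assumption 3 gives $E\|X\|^4\le C$. By Chebyshev's inequality, with probability tending to one uniformly, $\hat\Sigma$ and $\hat M$ are within $\delta=n^{-1/2}\log n$ of their targets in Hilbert–Schmidt norm. Condition on a first part of the sample for which this holds.

Since $\epsilon_X,\epsilon_Y\ge\rho^{1/2}$ and $r<1$, we have $\delta\le\rho^{1/2}/2\le\min(\epsilon_X,\epsilon_Y)/2$ for large $n$. Put $\bar p=\rho^{-1/a}$ and $\bar m=\rho^{-1/b}$, both at most $\rho^{-1/2}$. With $x$ and $\phi$ as in Section 3, Weyl's inequality and the definitions give

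$$\hat p\le C\bar p,\quad\hat m\le C\bar m,\quad\|\phi\|^2\le1/\epsilon_Y,\quad\tfrac12I\preceq E(xx^T),\,E(\phi\phi^T)\preceq\tfrac32I.\tag{S.1}$$

*Step 2: bias.* Let $\bar x=1$ if $k=1$ and $\bar x=(1,x^T)^T$ if $k=2$. Let $\Pi_1,\Pi_2,\Pi_3$ be the $L_2(P)$-projections on the spans of the entries of $x,\bar x,\phi$. Put $\Theta_0(u,v)=\Pi_3\Theta(\Pi_1u,\Pi_2v)$. The squared Hilbert–Schmidt norm of $\Theta-\Theta_0$ is at most the sum of the three squared errors made by applying one projection at a time.

Let $\hat P_X,\hat P_Y$ be the retained spectral projections. Since $\Lambda_k$ has rank at most $d$ and $(I-\Pi_1)\Sigma^{1/2}\hat P_X=0$, the first error is

$$\operatorname{tr}[(I-\Pi_1)\Lambda_k(I-\Pi_1)]\le dK\|\Sigma^{1/2}(I-\hat P_X)\Sigma^\alpha\|^2.$$

The second is no larger, because $\Pi_2$ fixes constants and $\Theta$ is symmetric on $\mathcal L\times\mathcal L$. By Proposition 1 and Assumption 4(b), the third is at most $d(d+1)K^2\|M^{1/2}(I-\hat P_Y)M^\beta\|^2$. Lemma S.1 yields

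$$\|\Theta-\Theta_0\|_{\rm HS}^2\le C\rho.\tag{S.2}$$

Let $A(z)=E(\phi z^TU)$. Then $A(z)w=E[\phi\,\Theta(z^Tx,w^T\bar x)]$, so (S.1) and $\|\Lambda_k\|\le K$ give

$$\tfrac12\|\Theta_0(z^Tx,\cdot)\|_{\rm HS}\le\|A(z)\|_F\le C\|z\|.\tag{S.3}$$

By Proposition 1, the linear map $z\mapsto A(z)$ has rank at most $d$, and each matrix $A(z)$ has rank at most $d+1$. The vectors $A(z)w$ therefore span a space of dimension at most $d(d+1)$.

*Step 3: noise.* Write $G_i(z)=\hat A_i(z)-A(z)$. For a fixed unit $z$, a fixed matrix $B$, and $0<R\le n\epsilon_Y$, we claim that

$$P\{|\langle B,G_i(z)\rangle|>C\|B\|_F\sqrt{R/n}\}\le2e^{-R}.\tag{S.4}$$

Take $\|B\|_F=1$. The uncentered summands are copies of $z^TUB^T\phi$. Given $Y$, the vector $B^T\phi$ is fixed, and the summand is a product, or a difference of two products, of sub-Gaussian variables. Thus, for $j\ge2$,

$$E|z^TUB^T\phi|^j\le j!\,C^jE\|B^T\phi\|^j\le\tfrac32\,j!\,C^j\epsilon_Y^{-(j-2)/2}.$$

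Bernstein's inequality gives the deviation $C(\sqrt{R/n}+R\epsilon_Y^{-1/2}/n)$, which proves (S.4). Every $R\le C(\bar p+\bar m)$ is admissible for large $n$, because $n\rho\to\infty$.

The norm of a multilinear form in at most four arguments is at most twice its maximum over $1/8$-nets of the unit spheres. In dimension $j$ such a net needs at most $17^j$ points. The following bounds use (S.4) and a union bound over these nets, and they hold jointly with probability at least $1-Ce^{-\bar p}$.

Letting $B$ range over rank-one matrices gives, for all unit $z$,

$$\|G_i(z)\|_{\rm op}\le C\sqrt{(\bar p+\bar m)/n},\qquad\|G_i(z)\|_F\le C\sqrt{\bar p\bar m/n}.\tag{S.5}$$

The second bound follows from the first because the rank is at most $C\min(\bar p,\bar m)$.

Next condition on $G_2$, and apply (S.4) to $G_1$ in the forms

$$(z,w,z',w')\mapsto\langle G_1(z)w,G_2(z')w'\rangle,\qquad(z,z')\mapsto\langle G_1(z),G_2(z')\rangle.$$

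These nets have only $e^{C\bar p}$ points, and (S.5) bounds the relevant $\|B\|_F$. Hence, for all unit $z,w$,

$$|\langle G_1(z)w,G_2(z)w\rangle|\le C\frac{\bar p+\sqrt{\bar p\bar m}}n,\qquad|\langle G_1(z),G_2(z)\rangle|\le C\frac{\bar p\sqrt{\bar m}}n.\tag{S.6}$$

Finally, use nets in the span of the vectors $A(z)w$ and in the span of the matrices $A(z)$, both of bounded dimension. This gives, for all unit $z,w$,

$$\begin{aligned}|\langle A(z)w,G_i(z)w\rangle|&\le C\sqrt{\bar p/n}\,\|A(z)w\|,\\ |\langle A(z),G_i(z)\rangle|&\le C\sqrt{\bar p/n}\,\|A(z)\|_F.\end{aligned}\tag{S.7}$$

*Step 4: the loss.* By (2.2), the first bound in (S.6) is at most $C\rho$ when $r=r_*$, and the second is at most $C\rho$ when $r=r_\circ$. In both cases $\bar p/n\le\rho$. Expand the criterion, and use (S.6), (S.7) and $\|A(z)\|_{\rm op}^2\ge\|A(z)\|_F^2/(d+1)$. For unit $z$ we obtain

$$F(z)\ge\frac{\|A(z)\|_F^2}{2(d+1)}-C\rho,\qquad\text{and}\qquad F(z)\le C\rho\ \text{ if }A(z)=0.$$

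The kernel of $A$ has codimension at most $\min(d,\hat p)$. The definition of $\hat{\mathcal N}$ therefore gives $\|A(z)\|_F\le C\rho^{1/2}\|z\|$ on $\hat{\mathcal N}$.

Let $V=E(xx^T)$. The sub-Gaussian covariance bound ([20], Section 4.7) gives $\|\hat V-V\|\le C\sqrt{\bar p/n}$ with probability tending to one. Take $u$ as in Definition 1 for $\hat{\mathcal S}$, and write $\Pi_1u=z^Tx$, where $\|z\|\le\sqrt2$. The estimated predictors lie in the range of $\Pi_1$, so $z^Tx$ is uncorrelated with them. This means that $z'=\hat V^{-1}Vz$ lies in $\hat{\mathcal N}$. Since $\|z'-z\|\le C\rho^{1/2}$, the upper bound in (S.3) gives $\|A(z)\|_F\le C\rho^{1/2}$. By (S.2) and (S.3),

$$\langle u,\Lambda_ku\rangle^{1/2}\le\|\Theta_0(u,\cdot)\|_{\rm HS}+\|\Theta-\Theta_0\|_{\rm HS}\le C\rho^{1/2}.\qquad∎$$

**S.3. Proofs for Section 4.**

*Proof of Proposition 2.* Since $m^t\le\lambda^{-1/2}$, we have $\theta\le1/2$ for small $\lambda$. Also $|\psi|\le1$ and $E\psi(Z)=0$ for a standard normal $Z$. Thus $S$ is a fair sign independent of $J$. Put $\omega=S\xi_J$, so that $E\omega^2=\pi_0$. Given $Y$, the law of $X$ has density $1+\theta\omega\psi(h^Tx)\le3/2$ with respect to its Gaussian marginal. Assumption 2 and the conditions on $X$ in Assumption 3 follow.

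The nonzero eigenvalues of $M$ are those of the integral operator

$$g\mapsto\kappa_0Eg(Y)+\kappa_1P(Y=\cdot)\,g$$

on $L_2(P_Y)$. There are $2m+2$ of them, all at least $\mu=\kappa_1m^{-t}/4$. All but three are at most $m^{-t}/4$, so the $j$th is at most $4^tj^{-t}$. Moreover $\Pi=E(\cdot|Y)$, and

$$\text{every function }g_0(Y)\text{ equals }(M^\beta g)(Y)\text{ with }\|g\|_{\mathcal M}^2\le\mu^{-1-2\beta}Eg_0^2(Y).\tag{S.8}$$

Choose $c_0\le1/8$ so small that $2\lambda\mu^{-1-2\beta}\le1$. Then also $\lambda\le(4p)^{-a}\le\sigma_p^{1+2\alpha}$.

For $k=1$ we have $E[Z\psi(Z)]=(4e)^{-1/2}$, so $E(x|Y)=(\lambda/\pi_0)^{1/2}\omega h$. For $k=2$ we have $E[(Z^2-1)\psi(Z)]=(4e)^{-1/2}$, so

$$E(x|Y)=0,\qquad E(xx^T-I|Y)=(\lambda/\pi_0)^{1/2}\omega\,hh^T.\tag{S.9}$$

In both cases $\Lambda_k=\lambda hh^T$. Assumption 4 follows from (S.8) and the choice of $c_0$. ∎

*Proof of Theorem 2.* Take $\lambda=c_1n^{-r_*}$, and draw $h,\xi$ uniformly. Let $\hat P$ be the projection on $\Sigma^{1/2}\hat{\mathcal S}$. It is a function of the data, and $\ell_k=\lambda(1-\|\hat Ph\|^2)$.

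Let $P_0$ be the law (4.2) with $\theta=0$, under which the data are independent of $h$. Hoeffding's inequality, applied to an orthonormal basis of the range of $\hat P$, gives

$$P_0(\|\hat Ph\|^2\ge1/2)\le2de^{-p/(4d)}.$$

Let $\mathcal R_h$ be the likelihood ratio of the sample with respect to $P_0$, averaged over $\xi$. Write $\bar\xi=m^{-1}\sum_j\xi_j\xi_j'$ for an independent copy $\xi'$, and $R=4en\lambda E\psi^2(Z)$. Then

$$E_0\mathcal R_h^2=E(1+R\bar\xi/n)^n\le Ee^{R\bar\xi}\le\exp\{\min(R,R^2/(2m))\}.$$

By (2.2) and (4.1), $R\le Cc_1^{1/r_*}\max(p,\sqrt{pm})$. For small $c_1$ the last exponent is therefore at most $p/(8d)$. By the Cauchy–Schwarz inequality, the prior average of $P_{h,\xi}(\ell_k\le\lambda/2)$ is at most $(2de^{-p/(8d)})^{1/2}$, which tends to zero. ∎

**S.4. Proof of Theorem 3.** (a) We use the cumulant method of Schramm and Wein [19], and include its short derivation. Put $H=hh^T-I/p$ and $\mu_i=\theta\xi_{J_i}\psi(h^Tx^{(i)})$, where $x^{(i)}$ is the $i$th score vector. Then $EH=0$ and $|\mu_i|\le1/2$.

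Condition on all the $(X_i,J_i)$, which are independent of $(h,\xi)$, and write $E'$ for this conditional expectation. Now $\Phi$ is a multilinear polynomial of degree at most $D$ in $S_1,\ldots,S_n$. Generate $S_i$ by taking, with probability $1/2$, an independent fair sign $\varepsilon_i$, and otherwise a sign with mean $2\mu_i$. Then

$$E'(\Phi|\varepsilon)=E'[\Phi(\mu+\varepsilon/2)|\varepsilon]=\sum_B2^{-|B|}E'[\partial_B\Phi(\mu)]\prod_{i\in B}\varepsilon_i.$$

By Jensen's inequality, $E'\|\Phi\|_F^2\ge\sum_B4^{-|B|}\|E'\partial_B\Phi(\mu)\|_F^2$.

Let $\mathcal K_B$ be the joint cumulant of $H$ and $(\mu_i)_{i\in B}$ under $E'$. The moment–cumulant formula, applied to each monomial, gives

$$E'\langle H,\Phi\rangle=E'\langle H,\Phi(\mu)\rangle=\sum_{|B|\le D}\langle\mathcal K_B,E'\partial_B\Phi(\mu)\rangle.$$

Averaging and applying the Cauchy–Schwarz inequality, we get

$$(E\langle H,\Phi\rangle)^2\le E\|\Phi\|_F^2\sum_{|B|\le D}4^{|B|}E\|\mathcal K_B\|_F^2.\tag{S.10}$$

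It remains to bound the cumulants. For $|B|=l\ge1$, let $\nu_B=E'\prod_{i\in B}\mu_i$ and $\nu_B^H=E'(H\prod_{i\in B}\mu_i)$. Take an independent copy $(h',\xi')$, and put $\varrho=h^Th'$. Given $h$ and $h'$,

$$\chi(\varrho):=E[\psi(h^Tx)\psi(h'^Tx)]=(\cosh\varrho-1)/(4e)\in[0,\varrho^2].$$

Independence of the observations gives

$$E\nu_B^2=(4e\lambda)^lE(\bar\xi^l)\,E[\chi(\varrho)^l],\qquad E\|\nu_B^H\|_F^2=(4e\lambda)^lE(\bar\xi^l)\,E[(\varrho^2-1/p)\chi(\varrho)^l].$$

Moments of averages of signs satisfy $0\le E(\bar\xi^l)\le(l/m)^{l/2}$ and $E(\varrho^{2l})\le(2l/p)^l$. Using $l^l\le e^ll!$, we obtain, with $\zeta=C\lambda/(p\sqrt m)$,

$$(E\nu_B^2)^{1/2}\le l!\,\zeta^{l/2},\qquad(E\|\nu_B^H\|_F^2)^{1/2}\le p^{-1/2}\,l!\,\zeta^{l/2}.$$

Because $EH=0$,

$$\mathcal K_B=\sum(-1)^j\nu_{B_0}^H\nu_{B_1}\cdots\nu_{B_j},$$

where the sum is over ordered partitions of $B$ into nonempty blocks. The factors of each product depend on disjoint observations, so their $L_2$-norms multiply. There are $2^{l-1}$ lists of block sizes, and $l!/\prod_il_i!$ ordered partitions with sizes $(l_i)$. Therefore $E\|\mathcal K_B\|_F^2\le p^{-1}(l!)^2(4\zeta)^l$.

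Also $\mathcal K_B=0$ for $l\le1$, since $H$ and $\xi$ are centered. The sum in (S.10) is thus at most

$$p^{-1}\sum_{l=2}^D\frac{n^l}{l!}(l!)^2(16\zeta)^l\le p^{-1}\sum_{l\ge2}(16Dn\zeta)^l\le C\eta^2/p,$$

because $\zeta\asymp\lambda^{1/r_\circ}$. This proves (5.1). Applying it to $\Phi-I/p$ and minimizing over the $L_2$-norm of that statistic gives $E\|\Phi-hh^T\|_F^2\ge1-1/p-C\eta^2/p$.

(b) Fix $(h,\xi)$. The features $\phi_l=(m/\pi_0)^{1/2}S1\{J=l\}$, $1\le l\le m$, are orthonormal. By (S.9), $A_l=E[(xx^T-I)\phi_l]$ equals $(\lambda/m)^{1/2}\xi_lhh^T$.

Let $\hat A_{1l},\hat A_{2l}$ be the empirical versions from two independent batches of size $N$. For fixed vectors $z,w_1,\ldots,w_m$, conditioning on $Y$ gives

$$\operatorname{var}\Big(\sum_lz^T\hat A_{il}w_l\Big)\le\frac CN\|z\|^2\sum_l\|w_l\|^2.$$

Write $\lambda^{-1}\sum_l\hat A_{1l}\hat A_{2l}=hh^T+G$, so that $EG=0$. Apply the last display to the two linear terms of $G$, and twice to its bilinear term. For unit $z,w$ this gives

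$$E(z^TGw)^2\le\frac C{N\lambda}+\frac{Cpm}{(N\lambda)^2}\le\frac\delta p,\qquad\delta=\frac{C'p\sqrt m}{N\lambda},$$

provided $\delta\le1$. Hence $E\|Gw\|^2$ and $E\|G^Tw\|^2$ are at most $\delta\|w\|^2$.

Let $\Phi$ be the product of $j=\lceil\log n\rceil$ independent copies of $hh^T+G$, with $N=\lfloor n/(2j)\rfloor$. Its response order is at most $2j$, and the terms in its expansion are orthogonal in $L_2$. The term containing only noise factors has mean square at most $p\delta^j$. Any other term splits at a factor $hh^T$ into two independent vectors, so its mean square is at most $\delta^i$ if it has $i$ noise factors. Thus

$$E\|\Phi-hh^T\|_F^2\le(1+\delta)^j-1+p\delta^j.$$

The hypothesis gives $j\delta\to0$ and, eventually, $p\le n$. The right side therefore tends to zero. ∎

**S.5. Proof of Theorem 4.** Given $q$, let $\lambda=(c_0/q)^a$, so that $p=2q$ in (4.1). Take $m$ and $\pi_0$ from (4.1), and set

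$$\sigma_j=(4p)^{-s}1\{j\le p\},\qquad n=\lceil(8/\lambda)^{1/r}\rceil,\qquad\tau^2=4n\lambda.$$

Then $\tau^2\asymp\lambda^{1-1/r}$ and $q\sqrt m\asymp\lambda^{1-1/r_\circ}$. Since $r>r_\circ$, this gives the stated bound on $\tau$.

*The target law.* Draw $J$ as in Section 4, an independent fair sign $S$, and independent standard normal vectors $x',\varepsilon'\in\mathbb R^q$. With $\omega=S\xi_J$ and $\vartheta^2=\lambda/\pi_0$, put

$$x''=\vartheta\omega(h_1^Tx')h_2+\varepsilon',\qquad x=(x',x'').\tag{S.11}$$

Build $X$ and $Y$ from $x$ and $(J,S)$ as before. For large $q$, $\vartheta\le1/2$.

We check that this law is in $\mathcal P_2$. The covariance of $x$ lies between $I$ and $(1+\lambda)I$. The variables $u_1=h_1^Tx'$ and $u_2=h_2^Tx''/\sqrt{1+\lambda}$ are orthonormal. The part of $x$ orthogonal to $(h_1,0)$ and $(0,h_2)$ is independent of $(u_1,u_2,Y)$, so Assumption 2 holds. Given $Y$, the vector $x$ is centered Gaussian with covariance at most $(9/4)I$. The law of $Y$ is the one treated in S.3, so Assumption 3 holds. Finally, $L=0$ and

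$$\Theta(u_1,u_1)=0,\qquad\Theta(u_1,u_2)=\frac{\vartheta\omega}{\sqrt{1+\lambda}},\qquad\Theta(u_2,u_2)=\frac{\vartheta^2(\omega^2-\pi_0)}{1+\lambda}.$$

Thus $\Lambda_2$ has rank two, with eigenvectors $u_1,u_2$ and eigenvalues in $[\lambda/2,2\lambda]$. Assumption 4 follows from (S.8) and the choice of $c_0$.

*Simulating a sample.* Generate $(J_i,S_i,x_i')$ for $i\le n$. For $j\ge1$, let $B_j$ be the matrix with rows $S_ix_i'^T$ for those $i$ with $J_i=j$. Its expected number of rows is $\bar n=n\pi_0/m\ge n\lambda^{1/2}/2$.

Since $q,m\le\lambda^{-1/2}$ and $n\lambda\to\infty$, we have $\bar n/\max(q,m)\to\infty$. An $N\times q$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt q+R$ with probability at least $1-2e^{-cR^2}$ ([20], Section 7.3). Together with the binomial Chernoff bound, this shows that $\|B_j\|^2\le4\bar n$ for all $j$, with probability tending to one.

On this event, take the vectors $x_i''$ of group $j$ to be the rows of

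$$(4\bar n)^{-1/2}B_j\mathcal T_j+\{I-B_jB_j^T/(4\bar n)\}^{1/2}\Xi_j,$$

where $\Xi_j$ is a fresh standard Gaussian matrix. For $J_i=0$, use fresh standard normal vectors. Given the $B_j$, the total noise has independent standard normal entries. The coefficient of the signal is $\tau(4\bar nm)^{-1/2}=\vartheta$. Hence the simulated sample is within $o(1)$ in total variation of $n$ independent draws from (S.11), uniformly in $(h_1,h_2,\xi)$.

*Recovering the spike.* Run the estimator on this sample. By (6.2), $\ell_2(\hat{\mathcal S})\le\lambda/8$ with probability at least $1/2-o(1)$. Let $\Delta$ be the $L_2(P)$-distance from $u_1$ to the estimated predictors. Using the normalized residual in Definition 1 gives $\ell_2\ge\lambda\Delta^2/2$, so $\Delta^2\le1/4$ on that event.

Let $\mathcal V\subseteq\mathbb R^q$ consist of the vectors $(\sigma_j^{1/2}\langle f,f_j\rangle)_{j\le q}$ with $f\in\hat{\mathcal S}$. Because $\operatorname{var}(x)\succeq I$, the squared distance from $h_1$ to $\mathcal V$ is at most $\Delta^2$. Return a uniformly chosen member $\hat h$ of an orthonormal basis of $\mathcal V$, or any unit vector if $\mathcal V=\{0\}$ or the simulation fails. Since $\dim\mathcal V\le d$, for large $q$ we have

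$$E(\hat h^Th_1)^2\ge\Big(\frac12-o(1)\Big)\frac3{4d}\ge\frac1{4d}.\qquad∎$$
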